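\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\M}{\mathbf{M}}

\begin{document}

\title[A Short Proof of Model Reduction via Bisimulation]{Critical Observability of Networks of Finite State Machines with Observable Labels: a Short Proof of Model Reduction via Bisimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monitor for a safety--critical system must tell from the observed events whether the current state is critical. Pola, Pezzuti, De Santis and Di Benedetto studied this task for networks of nondeterministic Finite State Machines in which all labels are observed and a global state is critical when at least one local state is. They proved that keeping one machine from each bisimulation class changes neither the critical observability of the network nor its critical observers. We give a short, self--contained proof. After a word has been observed, each machine returns one of four verdicts: safe, undecided, critical or impossible. In this order, the verdict of the network is the maximum of the local verdicts. Bisimilar machines return equal verdicts, and a maximum is unaffected by repeated entries.
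\end{abstract}

\maketitle

\section{Introduction}

In safety--critical systems some states must be recognized as soon as they are entered, although the state itself is not measured. Critical observability, introduced in \cite{DeSantis} for switching systems, expresses that the observations suffice for this. For a network of Finite State Machines (FSMs) the state space may grow exponentially with the number of components, so it is useful to know which components can be left out of the analysis.

Pola, Pezzuti, De Santis and Di Benedetto \cite{Pola} gave an answer for FSMs with observable labels, where the network is in a critical state whenever one of its components is. Let $\Net^{\min}$ consist of one FSM from each bisimulation class of a network $\Net$. Their main theorem states that $\Net$ is critically observable if and only if $\Net^{\min}$ is \cite[Theorem 4.7]{Pola}, and its companion transfers the critical observer from $\Net^{\min}$ to $\Net$ \cite[Theorem 4.8]{Pola}. Their proof first compares the observers of $M_1\|M_2$ and $M_1\|M_2\|M_3$ for bisimilar $M_2$ and $M_3$, by building auxiliary runs and reaching a contradiction in each of five cases. It then passes from observers to observability through the subset construction, and iterates over the components, rearranging the composition as it goes.

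Here both theorems are read off from the identity
\[
V_{M_1\|\cdots\|M_N}(w)=\max_i V_{M_i}(w),
\]
where the \emph{verdict} $V_M(w)$ records whether the word $w$ can lead $M$ to a noncritical state and whether it can lead $M$ to a critical one. All redundant components are removed at once, both implications follow from one equality, and no observer has to be constructed. The complete argument consists of Lemma \ref{max}, Lemma \ref{equal} and the proof of Theorem \ref{main}, and uses no outside result. Its ingredients are elementary, and their origins are discussed in the last section.

Section \ref{sec2} fixes the setting. Section \ref{sec3} proves the identity and treats decentralized observers. Section \ref{sec4} proves the reduction theorem. Section \ref{sec5} illustrates the identity on the biological network of \cite{Pola}, and Section \ref{sec6} compares the argument with earlier work.

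\section{Networks of Finite State Machines and critical observability}
\label{sec2}

We follow the model of \cite{Pola}. Subsection \ref{sec21} gives the notation, Subsection \ref{sec22} the networks, and Subsection \ref{sec23} the properties to be preserved.

\subsection{Notation}
\label{sec21}

All alphabets are subsets of a fixed set of labels. A word is a finite sequence of labels, and $\varepsilon$ is the empty word. We order the four subsets of $\{0,1\}$ by
\begin{equation}
\label{order}
\{0\}\prec\{0,1\}\prec\{1\}\prec\varnothing,
\end{equation}
and $\max$ always refers to this order.

\subsection{Networks of Finite State Machines}
\label{sec22}

\begin{definition}
An FSM $M=(X,X^0,\Sigma,\delta,C)$ consists of a finite state set $X$, a nonempty set $X^0\subseteq X$ of initial states, an alphabet $\Sigma$, a transition map $\delta:X\times\Sigma\to2^X$ and a set $C\subseteq X$ of critical states.
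\end{definition}

An FSM ignores labels outside its alphabet: we put $\delta(x,\sigma)=\{x\}$ for $\sigma\notin\Sigma$. For $z\subseteq X$ let $\delta(z,\sigma)=\bigcup_{x\in z}\delta(x,\sigma)$. The \emph{estimate} $Z_M(w)$, the set of states in which $M$ can be after the word $w$, is given by
\[
Z_M(\varepsilon)=X^0,\qquad Z_M(w\sigma)=\delta(Z_M(w),\sigma).
\]

\begin{definition}
A network is a family $\Net=\{M_1,\dots,M_N\}$, $N\geq1$, of FSMs $M_i=(X_i,X_i^0,\Sigma_i,\delta_i,C_i)$. Its parallel composition $\M(\Net)=M_1\|\cdots\|M_N$ has states $\prod_iX_i$, initial states $\prod_iX_i^0$, alphabet $\bigcup_i\Sigma_i$ and transition map
\begin{equation}
\label{step}
\delta((x_1,\dots,x_N),\sigma)=\prod_i\delta_i(x_i,\sigma).
\end{equation}
The state $(x_1,\dots,x_N)$ is critical if $x_i\in C_i$ for some $i$.
\end{definition}

Formula \eqref{step} is the usual rule: the machines whose alphabet contains $\sigma$ must all move, and the others stay put. In \cite{Pola} inaccessible states are also deleted, which alters no estimate.

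\subsection{Critical observability and observers}
\label{sec23}

Let $\chi:X\to\{0,1\}$ be the indicator function of $C$. The \emph{verdict} of $M$ on $w$ is
\[
V_M(w)=\{\chi(x):x\in Z_M(w)\}.
\]
From left to right, the verdicts in \eqref{order} mean \emph{safe}, \emph{undecided}, \emph{critical} and \emph{impossible}.

\begin{definition}
\label{co}
$M$ is \emph{critically observable} if no estimate contains both a critical and a noncritical state, that is, if $V_M(w)\neq\{0,1\}$ for all $w$.
\end{definition}

\begin{definition}
\label{obs}
A \emph{critical observer} for $M$ is a deterministic FSM with alphabet $\Sigma$ and an output in $\{0,1\}$ at each state, which follows every run of $M$ and outputs $\chi(x)$ when the run is at $x$. That is, whenever $w\in\Sigma^*$ and $v\in V_M(w)$, it can read $w$ and then outputs $v$.
\end{definition}

Both definitions involve $M$ only through its alphabet and its verdicts.

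\begin{remark}
\label{readings}
Let $M[x]$ be $M$ with $x$ as its only initial state. Taken literally, \cite[Definition 2.4]{Pola} asks only that $M[x]$ be critically observable for each $x\in X^0$. We call this \emph{critical observability from each initial state}. The proofs in \cite{Pola} use Definition \ref{co}; the discrepancy was noted by Masopust \cite{Masopust}. We prove the reduction theorem for both notions.
\end{remark}

\section{Local verdicts and decentralized critical observers}
\label{sec3}

We first express the verdict of a network through those of its components.

\begin{lemma}
\label{max}
For every network $\Net$ and every word $w$,
\[
V_{\M(\Net)}(w)=\max_iV_{M_i}(w).
\]
\end{lemma}

\begin{proof}
By \eqref{step}, $\delta(\prod_iz_i,\sigma)=\prod_i\delta_i(z_i,\sigma)$ for all sets $z_i\subseteq X_i$. Induction on $w$ therefore gives
\begin{equation}
\label{product}
Z_{\M(\Net)}(w)=\prod_iZ_{M_i}(w).
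\end{equation}
Now read \eqref{order} from the right. If a factor is empty, so is the product. Otherwise, if a factor has only critical states, so does the nonempty product. Otherwise every factor has a noncritical state; then the product has one too, and it has a critical state exactly when some factor does.
\end{proof}

In particular, a network of critically observable FSMs is critically observable \cite[Proposition 3.1]{Pola}. The converse fails because an undecided verdict can be masked by a larger one.

The rest of this section is not needed for the reduction theorem. It records that \eqref{product} also contains the decentralization result \cite[Theorem 3.5]{Pola}, with the isomorphism used there.

Let $\Obs(M)$ be the deterministic FSM over $\Sigma$ whose states are the nonempty estimates of $M$.\footnote{The empty estimate is formally allowed in \cite[Definition 2.8]{Pola}, but is discarded in Algorithm 2 there. It must be discarded for Proposition \ref{dec} to hold. Theorem \ref{main} does not depend on this convention.} It starts at $X^0$, moves from $z$ to $\delta(z,\sigma)$ when this set is nonempty, and outputs $1$ exactly when $z$ meets $C$. If $M$ is critically observable, this output is the only element of the current verdict, so $\Obs(M)$ is a critical observer for $M$. The \emph{decentralized observer} $\Obs^d(\Net)$ is the accessible part of $\Obs(M_1)\|\cdots\|\Obs(M_N)$, with the logical Or of the local outputs as its output.

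\begin{proposition}
\label{dec}
The map $(z_1,\dots,z_N)\mapsto\prod_iz_i$ is an isomorphism from $\Obs^d(\Net)$ to $\Obs(\M(\Net))$, that is, a bijection of states preserving the initial state, the transitions and the outputs.
\end{proposition}

\begin{proof}
By \eqref{product}, each of the two machines can read $w$ exactly when all $Z_{M_i}(w)$ are nonempty. The first then reaches the tuple of these sets and the second their product. So the map is onto and respects the initial state and the transitions. It is injective because a nonempty product determines its factors. It preserves outputs because a nonempty product contains a critical state exactly when some factor does.
\end{proof}

\section{Model reduction via bisimulation}
\label{sec4}

We now show that components which are bisimilar to retained ones can be dropped.

\begin{definition}
\label{bisim}
FSMs $M_1$ and $M_2$ are \emph{bisimilar} if $\Sigma_1=\Sigma_2$ and there is a relation $R\subseteq X_1\times X_2$ such that:
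\begin{enumerate}
\item[(a)] every initial state of either FSM is related to an initial state of the other;
\item[(b)] if $(x_1,x_2)\in R$ and $\sigma\in\Sigma_1$, every state in either of the sets $\delta_1(x_1,\sigma)$, $\delta_2(x_2,\sigma)$ is related to a state in the other;
\item[(c)] related states are both critical or both noncritical.
\end{enumerate}
\end{definition}

Condition (a) is tacit in \cite[Definition 4.1]{Pola}. It is used there whenever runs are matched, and without it the empty relation would be a bisimulation. That definition also requires related states to be both initial or both noninitial, which we do not need.

Call $\Net'\subseteq\Net$ a \emph{reduction} of $\Net$ if every FSM of $\Net$ is bisimilar to an FSM of $\Net'$. The network $\Net^{\min}$ of \cite{Pola} is a reduction, for any choice of representatives.

\begin{lemma}
\label{equal}
Bisimilar FSMs have the same verdict on every word.
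\end{lemma}

\begin{proof}
Every state in either of $Z_{M_1}(w)$, $Z_{M_2}(w)$ is related to a state in the other. This is (a) for $w=\varepsilon$, and it passes from $w$ to $w\sigma$ by (b), or trivially if $\sigma\notin\Sigma_1$. Now apply (c).
\end{proof}

The main result follows.

\begin{theorem}
\label{main}
Let $\Net'$ be a reduction of $\Net$, for instance $\Net^{\min}$. Then:
\begin{enumerate}
\item[(i)] $\M(\Net)$ is critically observable if and only if $\M(\Net')$ is;
\item[(ii)] $\M(\Net)$ and $\M(\Net')$ have the same critical observers.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a word $w$. By Lemma \ref{equal}, the same verdicts on $w$ occur among the members of $\Net$ as among those of $\Net'$. Hence, by Lemma \ref{max},
\[
V_{\M(\Net)}(w)=\max_{M\in\Net}V_M(w)=\max_{M\in\Net'}V_M(w)=V_{\M(\Net')}(w).
\]
The two compositions also have the same alphabet, since bisimilar FSMs do. Definitions \ref{co} and \ref{obs} depend on nothing else.
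\end{proof}

For $\Net'=\Net^{\min}$, part (i) is \cite[Theorem 4.7]{Pola}, and part (ii) applied to $\Obs(\M(\Net^{\min}))$ is \cite[Theorem 4.8]{Pola}. The consequence for observer design is immediate.

\begin{corollary}
If $\Net'$ is a reduction of $\Net$ and $\M(\Net)$ is critically observable, then $\Obs^d(\Net')$ is a critical observer for $\M(\Net)$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i), $\Obs(\M(\Net'))$ is a critical observer for $\M(\Net')$. By Proposition \ref{dec}, so is $\Obs^d(\Net')$. Apply Theorem \ref{main}(ii).
\end{proof}

The same two lemmas settle the other notion in Remark \ref{readings}.

\begin{theorem}
\label{each}
If $\Net'$ is a reduction of $\Net$, then $\M(\Net)$ is critically observable from each initial state if and only if $\M(\Net')$ is.
\end{theorem}

\begin{proof}
Fix $w$ and let $S_i=\{V_{M_i[x]}(w):x\in X_i^0\}$. A bisimulation between $M_i$ and $M_j$ is also one between $M_i[x]$ and $M_j[y]$ whenever it relates $x$ and $y$. So (a) and Lemma \ref{equal} give $S_i=S_j$ for bisimilar FSMs. Local initial states are chosen independently. Hence, by Lemma \ref{max}, the verdict on $w$ is $\{0,1\}$ from some initial state of the network exactly when some $S_i$ contains $\{0,1\}$ and every $S_i$ contains a verdict $\preceq\{0,1\}$. This condition is unaffected by deleting repetitions among the $S_i$.
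\end{proof}

The proof of Theorem \ref{main} needs only that each deleted FSM have the same alphabet and verdicts as a retained one. The next example shows that this is strictly weaker than bisimilarity. It also shows why we compare the two networks by verdicts and not by a bisimulation.

\begin{example}
Let $M$ have states $p,q,r$, initial state $p$, no critical states, alphabet $\{a,b,c\}$ and transitions
\[
p\xrightarrow{a}q,\qquad p\xrightarrow{a}r,\qquad q\xrightarrow{b}q,\qquad r\xrightarrow{c}r.
\]
By Lemma \ref{max}, $M\|M$ and $M$ have the same verdicts. They are not bisimilar: $M\|M$ can reach $(q,r)$, which has no outgoing transition, whereas every state of $M$ has one. In particular \cite[Theorem 4.3]{Pola}, which asserts that $\M(\Net)$ and $\M(\Net^{\min})$ are bisimilar when there are no critical states, fails for bisimulations satisfying (a). Neither the original proof of the reduction theorem nor ours uses that statement.
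\end{example}

\section{An application to a biological network}
\label{sec5}

The model of galactose transport in \cite[Section 5]{Pola} has four components: CRP, GalR, and two isomorphic machines GalP and MglB. Let $d$ be the label signalling D-galactose, and let $g$ be the label by which GalR passes this signal on. Consider the word $w=dg$.

CRP ignores both labels and GalR can execute $dg$. Neither has critical states, so both return the verdict $\{0\}$. GalP and MglB ignore $d$. In each of them, $g$ takes one of the two initial states to a critical state and the other to a noncritical state, so both return $\{0,1\}$. By Lemma \ref{max} the verdict of the network is $\{0,1\}$, whether or not MglB is kept. Thus the network is not critically observable, as found in \cite{Pola}, and no composition needs to be built to see it.

In this model each state has at most one successor under each label, so the network \emph{is} critically observable from each initial state. The two notions of Remark \ref{readings} therefore differ here.

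\section{Discussion}
\label{sec6}

The reduction theorem is due to Pola, Pezzuti, De Santis and Di Benedetto \cite{Pola}. The contribution of this note is the proof: under the order \eqref{order}, parallel composition acts on verdicts as a maximum, which replaces both the analysis of runs in \cite[Lemma 4.5]{Pola} and the induction over components. Our numbering and comparisons refer to the arXiv text; we have not consulted the journal version \cite{PolaJ}. We know of no earlier proof along the present lines.

The ingredients have precedents. Treating foreign labels as self--loops is standard, and so is the product formula \eqref{product}; compare \cite{Cassandras} and the proof of \cite[Theorem 3.5]{Pola}. Lemma \ref{equal} is the classical fact that bisimilar automata accept the same words \cite{Milner,Park}, applied to the accepting sets $C$ and $X\setminus C$. The verdicts encode these two languages, and an approach to critical observability through regular languages goes back to \cite{DiBenedetto}. The three nonempty verdicts resemble the normal, uncertain and certain states of a diagnoser \cite{Sampath,Zad}; model reduction of a single machine for diagnosis is studied in \cite{Zad}.

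The closest arguments concern the opacity of modular systems. Mohajerani and Lafortune \cite[proof of Theorem 4]{Mohajerani} use the fact that a nonempty composed estimate is entirely secret only if some local estimate is. This corresponds to the verdict $\{1\}$ in Lemma \ref{max}. Noori-Hosseini, Lennartson and Hadjicostis \cite[Section 5.2]{Noori} likewise recognize unsafe observer states from local ones. Those works reduce the state spaces of the components, whereas the theorem above deletes whole components. Masopust \cite{Masopust} determines the complexity of deciding critical observability for automata and their networks.

Finally, Lemma \ref{max} relies on two features of the model of \cite{Pola}: one critical component makes the network critical, and the labels are observed. With shared unobservable labels, the estimate of a network need not be the product of the local estimates (see \cite{Masopust}), and we make no claim about that setting.

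\end{document}
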